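\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\newcommand{\Vt}{\tilde{\mathcal{V}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{On the Second-Order Value of a Question in\\ Indirect Quadratic Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In indirect quadratic lossy source coding, an encoder observes $k$ samples of a source $X$, and a decoder must reproduce a hidden source $S$ within a given squared error with probability at least $1-\epsilon$. We ask what is gained if the encoder may first pose one question about the hidden block, with $L$ possible answers. We assume that the source is memoryless, that $\E[S^4]<\infty$, that $\Var[S|X]$ is bounded and not almost surely zero, and that $\E[S|X]$ has no atoms. The reconstruction alphabet is any closed subset of the line, and the distortion level lies strictly between its extreme values. For fixed $L$, we determine the exact second-order rate. It is a quantile of a Gaussian variable minus the maximum of $L$ independent Gaussian variables. In particular, a single yes/no question saves $\Theta(\sqrt k)$ bits. If $L\to\infty$ and $\log L=o(k)$, the saving is $(1+o(1))\sqrt{2\nu k\log L}$ nats, where $\nu$ is an explicit part of the dispersion. In contrast, for fixed $L$, an answer that reaches only the decoder saves $o(\sqrt k)$ bits. The converse for fixed $L$ rests on a property of all codebooks of asymptotically optimal rate: two codewords that both describe a typical observation well cannot deviate from their expected position in negatively correlated directions.
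\end{abstract}

\section{Introduction}

In this paper, we consider a memoryless pair $(S,X)$, where the encoder sees a block of $X$ and the decoder must reproduce the corresponding block of $S$ under squared error. We add one ingredient. A party with access to both blocks answers a single question that has $L$ possible answers. There are two cases:
\begin{enumerate}[label=(\roman*)]
\item the answer is given to the encoder, before it forms its message;
\item the answer is given only to the decoder.
\end{enumerate}
In case (i), for example, the encoder may prepare two descriptions and ask a verifier which one is closer to the hidden source. Case (ii) amounts to letting the decoder output a list of $L$ reconstructions.

The problem is suggested by the analysis of Yang and Yuan \cite{YY} of the model $S=\varphi(X)+W$, with $W$ independent of $X$. In their bound, the noise contributes to the dispersion a multiple of
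\begin{equation}\label{eq:V1}
4\sigma_w^2(d_s-\sigma_w^2)+\Var[W^2],
\end{equation}
where $\sigma_w^2=\Var[W]$ and $d_s$ is the distortion level. The second term comes from the energy of the noise, which no code can influence. The first comes from the inner product of the noise with the quantization error. Their proof exploits the fact that this inner product has essentially the same \emph{variance} for all good codewords. Its \emph{value}, however, differs from one good codeword to another by order $\sqrt k$, and having several good codewords available costs almost no rate. An encoder that may ask a question can therefore steer part of the fluctuation in \eqref{eq:V1}.

We determine how large this part is and how far it can be steered. Our assumptions, stated in Section \ref{sec:prelim}, are that $\E[S^4]<\infty$, that $\Var[S|X]$ is bounded and not almost surely zero, that $\E[S|X]$ is atomless, that the reconstruction alphabet is closed, and that $d_s$ is not extreme. Under them, we find the exact second-order rate in both cases for every fixed $L$. In case (i), we also find the leading term of the saving when $L$ grows subexponentially. One bit is worth $\Theta(\sqrt k)$ bits at the encoder and $o(\sqrt k)$ bits at the decoder.

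\subsection{Related Works}

Indirect source coding goes back to Dobrushin and Tsybakov \cite{DT}. For mean squared error, Wolf and Ziv \cite{WZ} showed that it is optimal to estimate the hidden source and then compress the estimate. The dispersion of direct lossy coding under an excess-distortion constraint was found in \cite{IK,KV12}. For the indirect problem on finite alphabets, Kostina and Verd\'u \cite{KV16} proved, under regularity conditions, that the minimum codebook size satisfies
\begin{equation}\label{eq:KV}
\log M^\star=kR_{S,X}(d_s)+\sqrt{k\Vt}\,Q^{-1}(\epsilon)+O(\log k),
\end{equation}
where $\Vt$ is the indirect dispersion and $Q$ is the Gaussian tail function. Yang and Yuan \cite{YY} established the achievability half of \eqref{eq:KV} for the quadratic model above, with $\varphi$ and the reconstruction alphabet bounded, $\E[W^3]=0$ and $\E[W^6]<\infty$. Further work treats reconstruction of the observed source \cite{YSSY} and decoder side information \cite{LL}. In all of these, the encoder learns nothing about the hidden source beyond $X$. We know of no earlier second-order result for $L\ge2$.

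The closest precedent for our effect is in channel coding. Noorzad, Effros and Langberg \cite{NEL} showed that a small rate of encoder cooperation can increase the sum-capacity of a multiple-access channel with infinite slope. Kosut, Effros and Langberg \cite{KEL} then showed that a facilitator that selects one of finitely many codeword pairs improves the achievable second-order term. Their bound also involves a maximum of Gaussian variables, and their gain also grows as the square root of the number of cooperation bits. The selection principle in our direct part is theirs. Their results are achievability bounds, whereas most of our work lies in the converse.

That converse uses an idea from multiple description coding. Ozarow \cite{Oz} bounded the joint quality of two descriptions of a Gaussian source by conditioning on a noisy copy of the source. See \cite{SSC} for a development of this method, and \cite{ZB} for the regime in which each description is individually optimal. Lemma \ref{lem:pair} is a one-shot version of Ozarow's step that holds simultaneously for all pairs of codewords. We also use a variant of the known fact that good codes have the empirical distribution of the optimal test channel \cite{WO}. A conditional Gaussian comparison with a source-dependent covariance appears in Zhou's recent converse for the Wyner--Ziv problem \cite{Zhou}.

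Section \ref{sec:prelim} sets up the model, and Section \ref{sec:main} states the results. Section \ref{sec:proof} proves and discusses Theorem \ref{thm:fixed}, and Section \ref{sec:concl} concludes. The lemmas and the other two theorems are proved in the Appendices.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, bold letters denote blocks of length $k$, and $\|\cdot\|$ is the Euclidean norm. The symbols $o_P$ and $O_P$ denote orders in probability. The letter $K$ denotes constants that may change from line to line.

Let $(S_i,X_i)$ be i.i.d.\ copies of $(S,X)$, where $S$ is real and $X$ takes values in a measurable space $\mathcal X$. Put
\[
U=\varphi(X)=\E[S|X],\qquad W=S-U,\qquad \sigma^2(x)=\E[W^2|X=x],\qquad \sigma_w^2=\E[W^2].
\]
We write $u=\varphi(x)$ throughout. For a reconstruction alphabet $\Sh\subseteq\mathbb R$, let
\[
d_{s,\min}=\sigma_w^2+\E\Big[\inf_{z\in\Sh}(U-z)^2\Big],\qquad d_{s,\max}=\sigma_w^2+\inf_{z\in\Sh}\E[(U-z)^2].
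\]
The following are assumed in the whole paper.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.5em]
\item $\E[S^4]<\infty$, $\sigma_w^2>0$, and $\sigma^2(x)\le\bar\sigma^2<\infty$ for all $x$.
\item The distribution of $U$ has no atoms.
\item $\Sh$ is closed, and $d_{s,\min}<d_s<d_{s,\max}$.
\end{enumerate}
These conditions cover the model of \cite{YY} when $\varphi(X)$ is atomless and $\Sh$ is closed. They also cover nondegenerate jointly Gaussian pairs, and a binary hidden source with an atomless posterior under Hamming distortion ($S\in\{0,1\}=\Sh$). The noise may be skewed and may depend on $X$.

\subsection{Codes with a Question}

\begin{definition}
A $(k,M,L,d_s,\epsilon)$ code consists of measurable maps
\[
\mathsf q:\mathcal X^k\times\mathbb R^k\to\{1,\dots,L\},\qquad
\mathsf f:\mathcal X^k\times\{1,\dots,L\}\to\{1,\dots,M\},\qquad
\mathsf g:\{1,\dots,M\}\to\Sh^k
\]
such that $\PP\big[\|\bS-\mathsf g(\mathsf f(\bX,\mathsf q(\bX,\bS)))\|^2>kd_s\big]\le\epsilon$. The least $M$ for which such a code exists is $M^\star(k,L,d_s,\epsilon)$.
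\end{definition}

The question $\mathsf q(\bx,\cdot)$ is arbitrary and may depend on the observation. Thus $L=2^n$ covers any $n$ adaptive yes/no questions, and $L=1$ is ordinary indirect coding.

Call the words $\bz_l(\bx)=\mathsf g(\mathsf f(\bx,l))$ the \emph{candidates}, and call a word $\bz$ \emph{successful} if $\|\bS-\bz\|^2\le kd_s$. The best question asks which candidate is closest to $\bS$. So a code is a codebook $\mathcal C$ of at most $M$ words together with $L$ maps $\bz_l:\mathcal X^k\to\mathcal C$, and it fails when no candidate is successful.

\begin{definition}
Let $M^\star_{\rm dec}(k,L,d_s,\epsilon)$ be defined in the same way for encoders $\mathsf f(\bx)$ and decoders $\mathsf g(j,l)$, so that the reconstruction is $\mathsf g(\mathsf f(\bX),\mathsf q(\bX,\bS))$.
\end{definition}

\subsection{Rate-Distortion Function}

Put $D=d_s-\sigma_w^2$. The indirect rate-distortion function is
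\begin{equation}\label{eq:RD}
R=R_{S,X}(d_s)=\inf\big\{I(X;Z):\ Z\in\Sh,\ \E[(U-Z)^2]\le D\big\}.
\end{equation}
The first lemma collects the facts we need about it. Property \eqref{eq:csiszar} is Csisz\'ar's optimality condition \cite{Cs}.

\begin{lemma}\label{lem:rd}
The infimum in \eqref{eq:RD} is attained by a unique channel $P_{Z^\star|X}$, and $\E[(U-Z^\star)^2]=D$. The derivative $\lambda=-R'_{S,X}(d_s)$ exists and is positive. Let $\mu$ be the law of $Z^\star$, and define
\[
A(u)=\int e^{-\lambda(u-z)^2}\mu(\mathrm dz),\qquad
\imath(u;z)=-\lambda(u-z)^2-\log A(u),\qquad
\mu_u(\mathrm dz)=e^{\imath(u;z)}\mu(\mathrm dz).
\]
Then $P_{Z^\star|X=x}=\mu_u$, and
\begin{equation}\label{eq:csiszar}
\E\big[e^{\imath(U;z)}\big]\le1\quad\text{for every }z\in\Sh.
\end{equation}
Moreover, $\mu$ is not a point mass, $\E[Z^{\star4}]<\infty$, $0\le-\log A(u)\le K(1+u^2)$, and $\sup_{|u|\le n}\int e^{t|z|}\mu_u(\mathrm dz)<\infty$ for all $n,t>0$. Finally, $\omega^2=\E\big[\Var[\imath(U;Z^\star)|U]\big]$ is positive and finite.
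\end{lemma}
\begin{proof}
See Appendix \ref{app:rd}.
\end{proof}

We take $Z^\star$ to be conditionally independent of $S$ given $X$. Let $m(u)$ be the mean of $\mu_u$. It is a smooth function of $u$, and
\begin{equation}\label{eq:score}
\alpha(x,z)\triangleq2\lambda\big(z-m(u)\big)=\partial_u\,\imath(u;z).
\end{equation}
For blocks, write $\imath(\bu;\bz)=\sum_i\imath(u_i;z_i)$ and $\mu_{\bu}=\mu_{u_1}\times\dots\times\mu_{u_k}$.

\subsection{Distortion-Tilted Information}

The indirect distortion-tilted information of \cite{KV16} is $\tilde\jmath(s,x,z)=\imath(u;z)+\lambda(s-z)^2-\lambda d_s$, and the indirect dispersion is $\Vt=\Var[\tilde\jmath(S,X,Z^\star)]$. With $w=s-u$, expanding the square gives
\begin{equation}\label{eq:split}
\tilde\jmath(s,x,z)=\jmath(x)+b(x,w)-\alpha(x,z)\,w,
\end{equation}
where
\[
\jmath(x)=-\log A(u)+\lambda\sigma^2(x)-\lambda d_s,\qquad
b(x,w)=\lambda\big(w^2-\sigma^2(x)+2(u-m(u))w\big).
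\]
At $(S,X,Z^\star)$, the three terms of \eqref{eq:split} are square integrable and uncorrelated, with means $R$, $0$ and $0$. Only the last depends on the reconstruction. Its variance is
\begin{equation}\label{eq:nu}
\nu\triangleq4\lambda^2\,\E\big[\Var[S|X]\,\Var[Z^\star|X]\big]>0,
\end{equation}
and $\Vt-\nu=\Var[\jmath(X)]+\E[b(X,W)^2]$.

Define
\[
J_k=\sum_{i=1}^k\jmath(X_i)-kR,\qquad B_k=\sum_{i=1}^kb(X_i,W_i),\qquad T_k(\bz)=\sum_{i=1}^k\alpha(X_i,z_i)W_i .
\]
Summing \eqref{eq:split} yields, for every $\bz\in\Sh^k$,
\begin{equation}\label{eq:identity}
\lambda\big(\|\bS-\bz\|^2-kd_s\big)=J_k+B_k-T_k(\bz)-\big(\imath(\bU;\bz)-kR\big).
\end{equation}

\section{Main Results: Second-Order Rates}\label{sec:main}

Let $G_0,G_1,\dots$ be independent standard Gaussian variables, and set
\[
\Psi_L(a)=\PP\Big[\sqrt{\Vt-\nu}\;G_0-\sqrt\nu\max_{1\le l\le L}G_l>a\Big].
\]
Since $\nu>0$, the function $\Psi_L$ is continuous and strictly decreasing, and $\Psi_{L+1}<\Psi_L$ everywhere. Also, $\Psi_1^{-1}(\epsilon)=\sqrt{\Vt}\,Q^{-1}(\epsilon)$.

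\begin{theorem}[Answer at the encoder]\label{thm:fixed}
Assume (A1)--(A3), and fix $L\ge1$ and $0<\epsilon<1$. Then
\[
\log M^\star(k,L,d_s,\epsilon)=kR_{S,X}(d_s)+\sqrt k\,\Psi_L^{-1}(\epsilon)+o(\sqrt k).
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

Each additional possible answer thus saves $\Theta(\sqrt k)$ bits. For $L=1$, the theorem shows that the second-order term of \cite{YY} is tight under (A1)--(A3), although our remainder is coarser than their $O(\log k)$. The next theorem lets the number of answers grow.

\begin{theorem}[Many answers]\label{thm:many}
Assume (A1)--(A3), and fix $0<\epsilon<1$. If $L_k\to\infty$ and $\log L_k=o(k)$, then
\[
\log M^\star(k,L_k,d_s,\epsilon)=kR_{S,X}(d_s)-(1+o(1))\sqrt{2\nu k\log L_k}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:many}.
\end{proof}

The second-order gain disappears when the encoder does not hear the answer.

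\begin{theorem}[Answer at the decoder]\label{thm:dec}
Assume (A1)--(A3), and fix $L\ge1$ and $0<\epsilon<1$. Then
\[
\log M^\star_{\rm dec}(k,L,d_s,\epsilon)=kR_{S,X}(d_s)+\sqrt{k\Vt}\,Q^{-1}(\epsilon)+o(\sqrt k).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:dec}.
\end{proof}

As an example, let $U\sim\mathcal N(0,P)$ and $W\sim\mathcal N(0,\sigma_w^2)$ be independent, with $\Sh=\mathbb R$ and $0<D<P$. Then $\lambda=1/(2D)$ and $\Var[Z^\star|X]=D(1-D/P)$, so
\[
\Vt=\frac12\Big(1+\frac{\sigma_w^2}{D}\Big)^2,\qquad \nu=\sigma_w^2\Big(\frac1D-\frac1P\Big).
\]
At rate exactly $R$, one yes/no question lowers the limiting excess-distortion probability from $1/2$ to
\[
\Psi_2(0)=\frac14+\frac1{2\pi}\arcsin\Big(1-\frac{\nu}{\Vt}\Big).
\]
For $P=1$ and $\sigma_w^2=D=1/4$, this is about $0.357$.

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:proof}

We give the proof in Subsection \ref{sub:proof} and comment on it in Subsection \ref{sub:disc}.

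\subsection{Proof of Theorem \ref{thm:fixed}}\label{sub:proof}

\subsubsection{The noise}
Given $\bX=\bx$, the covariance of $T_k(\bz)/\sqrt k$ and $T_k(\bz')/\sqrt k$ is
\[
\Sigma_k(\bx,\bz,\bz')=\frac1k\sum_{i=1}^k\sigma^2(x_i)\,\alpha(x_i,z_i)\,\alpha(x_i,z_i').
\]
Discard the null set of $x$ with $\E[W^4|X=x]=\infty$. Write $b=b(X,W)$ and $c(x)=\E[bW|X=x]$. Let $\mathcal G$ be the following countable family of functions of $(x,z)$:
\[
\sigma^2\alpha^2,\quad c\,\alpha,\quad \E[b^2|X=x],\quad(\alpha^2-n)^+,\quad
\E\big[(b^2+W^2)1\{b^2+W^2>n\}\,\big|\,X=x\big]\qquad(n=1,2,\dots).
\]
A sequence of pairs $(\bx,\bz)\in\mathcal X^k\times\Sh^k$, indexed by $k\to\infty$, is \emph{typical} if $\frac1k\sum_ig(x_i,z_i)\to\E[g(X,Z^\star)]$ for every $g\in\mathcal G$. Let $B\sim\mathcal N(0,\E[b^2])$ be independent of everything else.

\begin{lemma}\label{lem:clt}
Suppose that $(\bx,\bz_l)$ is typical for each $l\le L$, and that $\Sigma_k(\bx,\bz_l,\bz_{l'})\to\Sigma_{ll'}$ for all $l,l'$. Let $Y\sim\mathcal N(0,\Sigma)$. Then $\Sigma_{ll}=\nu$ and, uniformly in $t$,
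\[
\PP\Big[B_k-\max_lT_k(\bz_l)>t\sqrt k\,\Big|\,\bX=\bx\Big]\to\PP\Big[B-\max_lY_l>t\Big].
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

Denote by $F_L(t)$ the limit when $\Sigma$ is $\nu$ times the identity matrix. The function $F_L$ is uniformly continuous, so the central limit theorem for $J_k$ gives
\begin{equation}\label{eq:average}
\E\big[F_L(a+o(1)-J_k/\sqrt k)\big]\to\Psi_L(a).
\end{equation}

\subsubsection{Achievability}
Fix $a>\Psi_L^{-1}(\epsilon)$ and $0<\tau<\epsilon-\Psi_L(a)$. Consider the window
\[
\mathcal W(\bx)=\big\{\bz:\ a\sqrt k\le\imath(\bu;\bz)-kR\le(a+\tau)\sqrt k\big\}.
\]
Under $\mu_{\bU}$, the conditional mean of $\imath(\bU;\bZ)$ given $\bU$ is $kR+O_P(\sqrt k)$. For almost every sequence $U_1,U_2,\dots$, the centered sum divided by $\sqrt k$ converges in law to $\mathcal N(0,\omega^2)$, because the strong law of large numbers verifies Lindeberg's condition. Since $\omega^2>0$, there is $p>0$ such that the set $E_k=\{\bx:\mu_{\bu}(\mathcal W(\bx))\ge p\}$ has probability at least $1-\tau$ for all large $k$.

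For $\bx\in E_k$, let $\kappa(\cdot|\bx)$ be $\mu_{\bu}$ conditioned on $\mathcal W(\bx)$. Its density with respect to $\mu^k$ is at most $p^{-1}\exp(kR+(a+\tau)\sqrt k)$. Lemma \ref{lem:sample} in Appendix \ref{app:aux}, with $\gamma=k$, gives a code with
\begin{equation}\label{eq:size}
\log M\le kR+(a+\tau)\sqrt k+O(\log k).
\end{equation}
By \eqref{eq:identity} and the lower end of the window, its failure probability is at most
\begin{equation}\label{eq:ach}
\tau+\frac4k+\PP\Big[\bX\in E_k,\ J_k+B_k-\max_lT_k(\bZ_l)>a\sqrt k\Big],
\end{equation}
where $\bZ_1,\dots,\bZ_L$ are conditionally i.i.d.\ with law $\kappa(\cdot|\bX)$.

On $\{\bX\in E_k\}$, the law of $(\bX,\bZ_1,\dots,\bZ_L)$ is at most $p^{-L}$ times the law under which the $\bZ_l$ are drawn independently from $\mu_{\bU}$. Under the latter, the coordinates are i.i.d. Hence the empirical means of all $g\in\mathcal G$ converge in probability to their expectations, and $\Sigma_k(\bX,\bZ_l,\bZ_{l'})\to\nu1\{l=l'\}$ in probability. By the domination, the same holds under the former law on $\{\bX\in E_k\}$.

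A diagonal argument makes all these convergences uniform outside a set of vanishing probability. Lemma \ref{lem:clt} and \eqref{eq:average} then bound \eqref{eq:ach} by $\tau+\Psi_L(a)+o(1)$, which is below $\epsilon$ for large $k$. Letting $\tau\downarrow0$ and $a\downarrow\Psi_L^{-1}(\epsilon)$ in \eqref{eq:size} proves the upper bound.

\subsubsection{Converse}
We first show that only candidates close to $\bU$ can succeed.

\begin{lemma}\label{lem:close}
Let $\bz_l=\bz_l(\bX)$, $l\le L_k$, be measurable, where $\log L_k=o(k)$, and let $\Delta_k=o_P(k)$. There is a sequence $\delta_k\to0$ such that, with probability tending to one, every $l$ with $\|\bS-\bz_l\|^2\le kd_s+\Delta_k$ satisfies $\|\bU-\bz_l\|^2\le k(D+\delta_k)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

The next two lemmas concern \emph{any} codebooks $\mathcal C_k\subset\Sh^k$ with $\log|\mathcal C_k|\le kR+o(k)$, and any $\delta_k\to0$. Define the set of \emph{good} codewords
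\[
\Lambda_k(\bx)=\big\{\bz\in\mathcal C_k:\ \|\bu-\bz\|^2\le k(D+\delta_k)\big\},\qquad\Lambda_k=\Lambda_k(\bX).
\]
Statements about all elements of $\Lambda_k$ are vacuous when it is empty. By \eqref{eq:csiszar} and Markov's inequality,
\begin{equation}\label{eq:upper}
\PP\Big[\max_{\bz\in\mathcal C_k}\imath(\bU;\bz)>\log|\mathcal C_k|+\log k\Big]\le\frac1k .
\end{equation}
In the other direction, all $\bz\in\Lambda_k$ satisfy
\begin{equation}\label{eq:lower}
\imath(\bU;\bz)\ge-\lambda k(D+\delta_k)-\sum_i\log A(U_i)=kR+o_P(k).
\end{equation}

Call $g(x,z)$ \emph{admissible} if it is a continuous function of $(\xi(x),z)$ for some measurable, finite-dimensional $\xi$, and $|g(x,z)|\le g_0(x)+Kz^2$ with $\E[g_0(X)]<\infty$. Every member of $\mathcal G$ is admissible. For $c\,\alpha$, this uses $c(x)^2\le\bar\sigma^2\E[b^2|X=x]$.

\begin{lemma}\label{lem:emp}
For every admissible $g$,
\[
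\max_{\bz\in\Lambda_k}\Big|\frac1k\sum_{i=1}^kg(X_i,z_i)-\E[g(X,Z^\star)]\Big|=o_P(1).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:emp}.
\end{proof}

This determines the variance of each $T_k(\bz)$, but it says nothing about pairs of codewords. The main step of the converse is the following.

\begin{lemma}[Good codewords are not negatively correlated]\label{lem:pos}
For every $\tau>0$,
\[
\PP\big[\Sigma_k(\bX,\bz,\bz')<-\tau\text{ for some }\bz,\bz'\in\Lambda_k\big]\to0 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:pos}.
\end{proof}

Now fix $a<\Psi_L^{-1}(\epsilon)$, and consider any codes with $\log M\le kR+a\sqrt k$. Take $\delta_k$ from Lemma \ref{lem:close} with $\Delta_k=0$. By Lemmas \ref{lem:emp} and \ref{lem:pos} and a diagonal argument, there are sets $E_k$ with $\PP[\bX\in E_k]\to1$ and the following property. Whenever $\bx\in E_k$ and $\bz,\bz'\in\Lambda_k(\bx)$ for each $k$, the sequence $(\bx,\bz)$ is typical and $\liminf\Sigma_k(\bx,\bz,\bz')\ge0$.

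We claim that, uniformly over $\bx\in E_k$, $\bz_1,\dots,\bz_L\in\Lambda_k(\bx)$ and $t\in\mathbb R$,
\begin{equation}\label{eq:compare}
\PP\Big[B_k-\max_lT_k(\bz_l)>t\sqrt k\,\Big|\,\bX=\bx\Big]\ge F_L(t)-o(1).
\end{equation}
Otherwise, \eqref{eq:compare} fails by a fixed margin along some subsequence. The covariance matrices are bounded, so we may assume that they converge to some $\Sigma$. This matrix has diagonal entries $\nu$ and nonnegative off-diagonal entries. By Slepian's inequality (Lemma \ref{lem:slepian}), $\max_lY_l$ is stochastically dominated by $\sqrt\nu\max_lG_l$. Lemma \ref{lem:clt} then gives a contradiction.

By Lemma \ref{lem:close}, \eqref{eq:identity} and \eqref{eq:upper}, outside an event of vanishing probability the code can succeed only if some candidate lies in $\Lambda_k$ and
\[
J_k+B_k-\max_{l:\,\bz_l\in\Lambda_k}T_k(\bz_l)\le a\sqrt k+\log k .
\]
Condition on $\bX$, and replace each candidate outside $\Lambda_k$ by a copy of one inside. By \eqref{eq:compare} and \eqref{eq:average}, the success probability is at most $1-\Psi_L(a)+o(1)$. Since $\Psi_L(a)>\epsilon$, we conclude that $\log M^\star>kR+a\sqrt k$ for all large $k$. \hfill$\square$

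\subsection{Discussion of the Proof}\label{sub:disc}

Identity \eqref{eq:identity} separates three kinds of randomness:
\begin{enumerate}[label=(\roman*)]
\item $J_k$, which the encoder knows;
\item $B_k$, which it does not know and which is common to all codewords;
\item $T_k(\bz)$, which it does not know but which depends on the codeword.
\end{enumerate}
The analyses in \cite{KV16,YY} merge the last two, as is natural for $L=1$. A question can only exploit the third.

An encoder would like its candidates to hedge against one another. With $L=2$, it would choose the deviations $z_{1i}-m(u_i)$ and $z_{2i}-m(u_i)$ to be opposite, which would multiply the mean of $\max_lT_k(\bz_l)$ by $\sqrt2$. The bound \eqref{eq:upper}, which looks at one codeword at a time, does not exclude this. Lemma \ref{lem:pos} does. Informally, two negatively correlated descriptions would together reveal more about the fine structure of $\bU$ than their rates allow.

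The squared error is what makes this argument match the problem. The fine structure of $\bU$ is revealed through the derivative $\partial_u\imath(u;z)$. By \eqref{eq:score} and \eqref{eq:split}, the same derivative is the coefficient of the noise in the distortion. The covariance that the rate constraint keeps nonnegative is therefore exactly the one to which Slepian's inequality must be applied.

In Theorem \ref{thm:dec}, all candidates are determined by a single message. This forces the good ones to be almost equal, so the choice among them is worthless at second order.

\section{Conclusion}\label{sec:concl}

Under (A1)--(A3), we found the exact second-order rate of indirect quadratic lossy source coding when a question with finitely many answers is answered to the encoder or to the decoder. We also found the leading gain for subexponentially many answers at the encoder. The results give an operational meaning to the part $\nu$ of the dispersion.

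Assumption (A2) is needed in our proof for the uniqueness of the test channel and for the local expansion in Lemma \ref{lem:pos}. We have not settled the case in which $\E[S|X]$ has atoms, which includes finite observation alphabets. The size of the remainder in Theorem \ref{thm:fixed} is also open, as is the value of a question that must be chosen before $\bX$ is observed.

\appendices

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Slepian \cite{Sl}]\label{lem:slepian}
Let $Y$ and $Y'$ be centered Gaussian vectors with $\E[Y_l^2]=\E[Y_l'^2]$ and $\E[Y_lY_{l'}]\ge\E[Y'_lY'_{l'}]$ for all $l,l'$. Then $\PP[\max_lY_l\le y]\ge\PP[\max_lY'_l\le y]$ for all $y$.
\end{lemma}

The next lemma is rejection sampling, as used for channel simulation in \cite{HJMR}.

\begin{lemma}\label{lem:sample}
Let $\kappa(\cdot|\bx)$, $\bx\in E$, be a probability kernel whose density with respect to $\mu^k$ is at most $N$. Given $(\bX,\bS)$, let $\bZ_1,\dots,\bZ_L$ be i.i.d.\ with law $\kappa(\cdot|\bX)$. If $\gamma\ge2$ and $M\ge\gamma NL$, there is a $(k,M,L,d_s,\epsilon')$ code with
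\[
\epsilon'\le\PP[\bX\notin E]+\frac4\gamma+\PP\Big[\bX\in E,\ \min_l\|\bS-\bZ_l\|^2>kd_s\Big].
\]
\end{lemma}
\begin{proof}
Draw $M$ codewords independently from $\mu^k$, each with an independent mark that is uniform on $[0,1]$. Given $\bx\in E$, accept a codeword if its mark is at most $1/N$ times the density of $\kappa(\cdot|\bx)$ at that codeword. The number accepted is binomial with mean $M/N\ge\gamma L$. By Chebyshev's inequality, it is less than $L$ with probability at most $4/\gamma$. Given the set of accepted indices, the accepted words are i.i.d.\ with law $\kappa(\cdot|\bx)$. Use the first $L$ as candidates, and fix a realization of the codewords and marks that performs at least as well as the average.
\end{proof}

\section{Proof of Lemma \ref{lem:rd}}\label{app:rd}

Replacing $P_{Z|X}$ by the induced channel $P_{Z|U}$ preserves the distortion and lowers the mutual information by $I(X;Z|U)$. So it suffices to consider channels from $U$. The feasible laws of $(U,Z)$ form a weakly compact set, and mutual information is lower semicontinuous, so a minimizer exists.

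The function $R_{S,X}$ is convex, finite above $d_{s,\min}$, positive below $d_{s,\max}$, and zero above $d_{s,\max}$. Hence every minimizer has distortion exactly $D$, and every subgradient $-\lambda$ at $d_s$ is negative. Fix such a $\lambda$. Every minimizer then also minimizes the Lagrangian $I(U;Z)+\lambda\E[(U-Z)^2]$.

For a law $\mu'$ on $\Sh$, define $A_{\mu'}$ and $\mu'_u$ as in the lemma. A channel with output law $\mu'$ has Lagrangian
\[
\E\big[\KL(P_{Z|U}\|\mu'_U)\big]-\E[\log A_{\mu'}(U)].
\]
For any $\mu'$, the channel $\mu'_U$ has Lagrangian at most $-\E[\log A_{\mu'}(U)]$. Therefore a minimizer with output law $\mu$ equals $\mu_U$, and $\mu$ minimizes $-\E[\log A_{\mu'}(U)]$ over $\mu'$. Comparing $\mu$ with $(1-t)\mu+t\delta_z$ gives $\E[t^{-1}\log(1+t(e^{\imath(U;z)}-1))]\le0$. Monotone convergence as $t\downarrow0$ yields \eqref{eq:csiszar}.

By strict concavity of the logarithm, any two minimizing laws have $A_\mu(U)=A_{\mu'}(U)$ almost surely. Both functions are entire, and by (A2) they agree on an uncountable set. So they are identical, and taking Fourier transforms gives $\mu=\mu'$. As $R>0$, the law $\mu$ is not a point mass. The optimal joint law then determines $\lambda$, since
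\[
\imath(u;z)-\imath(u;z')-\imath(u';z)+\imath(u';z')=2\lambda(u-u')(z-z').
\]
Thus the subgradient is unique.

Jensen's inequality gives $0\le-\log A(u)\le\lambda\E[(u-Z^\star)^2]\le K(1+u^2)$. Also,
\[
\int e^{\lambda(u-z)^2}\mu_u(\mathrm dz)=1/A(u).
\]
This gives the exponential moment bound. It also gives $\int(u-z)^4\mu_u(\mathrm dz)\le K(1+u^4)$, whence $\E[Z^{\star4}]<\infty$ and $\omega^2<\infty$. Finally, $\mu_u$ is equivalent to $\mu$, and $(u-z)^2$ is $\mu$-almost surely constant for at most one $u$. Hence $\omega^2>0$.

\section{Proofs of Lemmas \ref{lem:clt} and \ref{lem:close}}\label{app:noise}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Given $\bX=\bx$, the vector $k^{-1/2}(B_k,T_k(\bz_1),\dots,T_k(\bz_L))$ is a sum of independent centered vectors. By typicality, the variance of its first coordinate tends to $\E[b^2]$, and the other variances tend to $\nu$. The covariance between the first coordinate and any other tends to $\E[c(X)\alpha(X,Z^\star)]=0$.

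It suffices to check Lindeberg's condition in each coordinate. For $B_k$, it follows from the last functions in $\mathcal G$. For $T_k(\bz_l)$, put $\alpha_i=\alpha(x_i,z_{li})$ and split according to whether $\alpha_i^2>2n$. For $\tau>0$,
\begin{align*}
\frac1k\sum_i\alpha_i^2\,\E\big[W^21\{|\alpha_iW|>\tau\sqrt k\}\big|X=x_i\big]
\le{}&\frac{2\bar\sigma^2}{k}\sum_i(\alpha_i^2-n)^+\\
&+\frac{2n}{k}\sum_i\E\big[W^21\{W^2>\tau^2k/(2n)\}\big|X=x_i\big].
\end{align*}
By typicality, the right side tends to $2\bar\sigma^2\E[(\alpha(X,Z^\star)^2-n)^+]$, which vanishes as $n\to\infty$. So the vector converges in law to $(B,Y)$. Each $B-Y_l$ has positive variance, so $B-\max_lY_l$ has a continuous distribution function. The convergence is therefore uniform in $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
Write $W=W'+W''$ with $W'=W1\{|W|\le n\}-\E[W1\{|W|\le n\}|X]$. Let $\mathbf e_l$ be the unit vector along $\bU-\bz_l$, or zero if $\bU=\bz_l$. Hoeffding's inequality, applied given $\bX$, shows that for every $\tau>0$,
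\[
\PP\Big[\max_l|\langle\mathbf e_l,\bW'\rangle|>\tau\sqrt k\Big]\le2L_ke^{-\tau^2k/(2n^2)}\to0 .
\]
Also, $|\langle\mathbf e_l,\bW''\rangle|\le\|\bW''\|$ and $\E[\|\bW''\|^2]\le k\E[W^21\{|W|>n\}]$. As $n$ is arbitrary, $\max_l|\langle\mathbf e_l,\bW\rangle|=o_P(\sqrt k)$.

Put $y_l=\|\bU-\bz_l\|/\sqrt k$. Since $\|\bW\|^2=k\sigma_w^2+o_P(k)$, the inequality $\|\bS-\bz_l\|^2\le kd_s+\Delta_k$ implies $y_l^2-o_P(1)y_l\le D+o_P(1)$, with error terms independent of $l$. Hence $y_l^2\le D+o_P(1)$, and any $\delta_k$ that tends to zero slowly enough will do.
\end{proof}

\section{Proof of Lemma \ref{lem:emp}}\label{app:emp}

We may assume that $\varphi(x)$ is a coordinate of $\xi(x)$. Suppose the lemma fails. Then, along a subsequence and after possibly replacing $g$ by $-g$, there are $p>0$, events $E_k$ determined by $\bX$ with $\PP[E_k]\ge p$, and measurable selections $\bZ=\bz(\bX)\in\Lambda_k$ on $E_k$ such that
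\begin{equation}\label{eq:contra}
\frac1k\sum_ig(X_i,Z_i)\ge\E[g(X,Z^\star)]+p\quad\text{on }E_k .
\end{equation}
Condition on $E_k$, and let $(\tilde X_k,\tilde Z_k)$ be a uniformly chosen coordinate of $(\bX,\bZ)$. Write $\tilde U_k=\varphi(\tilde X_k)$. The law of $\tilde X_k$ is at most $P_X/p$, and $\E[(\tilde U_k-\tilde Z_k)^2]\le D+\delta_k$.

Given $E_k$, the law of $\bX$ has relative entropy at most $\log(1/p)$ from $P_X^k$. Given also $\bZ=\bz$, that relative entropy is $-\log\PP[E_k,\bZ=\bz]$, whose average over $\bz$ is at most $\log(|\mathcal C_k|/p)$. Relative entropy from a product measure is superadditive over coordinates, and relative entropy is convex. Therefore
\[
\KL(P_{\tilde X_k}\|P_X)\le\frac1k\log\frac1p,\qquad
\KL(P_{\tilde X_k\tilde Z_k}\|P_X\times P_{\tilde Z_k})\le\frac1k\log\frac{|\mathcal C_k|}p\le R+o(1).
\]

The laws of $(\xi(\tilde X_k),\tilde Z_k)$ are tight. Pass to a subsequence that converges in law to some $(\tilde\xi,\tilde Z)$, and let $\tilde U$ be the coordinate of $\tilde\xi$ corresponding to $\varphi$. Then $\tilde\xi$ has the law of $\xi(X)$, and $\tilde Z\in\Sh$. By data processing and lower semicontinuity, $I(\tilde\xi;\tilde Z)\le R$ and $\E[(\tilde U-\tilde Z)^2]\le D$. By Lemma \ref{lem:rd}, $(\tilde U,\tilde Z)$ has the law of $(U,Z^\star)$, and consequently $I(\tilde\xi;\tilde Z|\tilde U)=0$. Thus $(\tilde\xi,\tilde Z)$ has the law of $(\xi(X),Z^\star)$.

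In particular, the limit has distortion exactly $D$. The nonnegative variables $(\tilde U_k-\tilde Z_k)^2$ therefore converge both in law and in expectation, so they are uniformly integrable. The variables $\tilde U_k^2$ and $g_0(\tilde X_k)$ are uniformly integrable because $P_{\tilde X_k}\le P_X/p$. Hence so are the variables $g(\tilde X_k,\tilde Z_k)$, and their expectations converge to $\E[g(X,Z^\star)]$. This contradicts \eqref{eq:contra}.

\section{Proof of Lemma \ref{lem:pos}}\label{app:pos}

Let $C\subseteq\mathcal X$ be a set of positive probability on which $\varphi$ is bounded, and let $\E_C$ denote expectation given $X\in C$. Define
\[
\rho_C(z,z')=\frac{\E_C\big[e^{\imath(U;z)+\imath(U;z')}\big]}{\E_C\big[e^{\imath(U;z)}\big]\,\E_C\big[e^{\imath(U;z')}\big]}.
\]
We begin with a nonasymptotic inequality.

\begin{lemma}\label{lem:pair}
Let $\mathcal C\subset\Sh^k$ be a finite codebook and $\gamma>0$. With probability at least $1-2e^{-\gamma}$, all $\bz,\bz'\in\mathcal C$ satisfy
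\[
\sum_{i:\,X_i\in C}\log\rho_C(z_i,z_i')\ge\imath(\bU;\bz)+\imath(\bU;\bz')-2\log|\mathcal C|-3\gamma .
\]
\end{lemma}
\begin{proof}
Let the $\sigma$-field $\mathcal F$ reveal which $X_i$ lie in $C$, together with the values of all the other $X_i$. Put
\[
f_{\bz}=e^{\imath(\bU;\bz)},\qquad N=\sum_{\bz\in\mathcal C}\E[f_{\bz}|\mathcal F],\qquad
\Pi(\bz,\bz')=\prod_{i:\,X_i\in C}\rho_C(z_i,z_i').
\]
Both $N$ and $\Pi$ are $\mathcal F$-measurable, and $\E[N]\le|\mathcal C|$ by \eqref{eq:csiszar}. Given $\mathcal F$, the hidden coordinates are i.i.d.\ with law $P_X(\cdot|C)$, so
\[
\E[f_{\bz}f_{\bz'}|\mathcal F]=\Pi(\bz,\bz')\,\E[f_{\bz}|\mathcal F]\,\E[f_{\bz'}|\mathcal F].
\]
It follows that
\[
\E\bigg[\frac1{N^2}\sum_{\bz,\bz'\in\mathcal C}\frac{f_{\bz}f_{\bz'}}{\Pi(\bz,\bz')}\bigg]=1 .
\]
By Markov's inequality, with probability at least $1-2e^{-\gamma}$, the variable in brackets is at most $e^\gamma$ and $N\le e^\gamma|\mathcal C|$. On that event, $f_{\bz}f_{\bz'}\le e^{3\gamma}|\mathcal C|^2\,\Pi(\bz,\bz')$ for all pairs.
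\end{proof}

Taking $\gamma=\sqrt k$ and using \eqref{eq:lower}, we obtain for each fixed $C$
\begin{equation}\label{eq:logrho}
\frac1k\sum_{i:\,X_i\in C}\log\rho_C(z_i,z_i')\ge-o_P(1)\quad\text{uniformly over }\bz,\bz'\in\Lambda_k .
\end{equation}

We now expand $\rho_C$ on small sets. Fix $n\ge1$ and $0<h\le1$. Partition $\{x:|\varphi(x)|\le n\}$ into finitely many cells $C$, on each of which $\varphi$ and $\sigma^2$ vary by at most $h$, and discard the null cells. By (A2), $s_C^2=\Var[U|X\in C]>0$. In the rest of this proof, $K$ may depend on $n$ but not on $h$ or $C$, whereas $K_C$ may depend on $C$. We claim that for all $x\in C$ and $z,z'\in\Sh$,
\begin{equation}\label{eq:local}
\frac{\log\rho_C(z,z')}{s_C^2}\le\alpha(x,z)\alpha(x,z')+r_C(z)+r_C(z'),\qquad
r_C(z)=\min\big\{Khe^{K|z|},\,K_C(1+z^2)\big\}.
\end{equation}

To see this, let $g_z(y)=e^{\imath(y;z)}/\E_C[e^{\imath(U;z)}]$, where $y$ ranges over the convex hull of $\varphi(C)$. This is an interval of length at most $h$ in $[-n,n]$. By \eqref{eq:score},
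\begin{equation}\label{eq:logg}
|\log g_z(y)|\le Kh(1+|z|),\qquad g_z'(y)=2\lambda(z-m(y))g_z(y).
\end{equation}
Since $m$ is Lipschitz on $[-n,n]$, it follows that $|g_z'(y)-\alpha(x,z)|\le Khe^{K|z|}$. Let $U'$ and $U''$ be independent with the law of $U$ given $X\in C$, and put $t=\max\{|z|,|z'|\}$. By the mean value theorem,
\begin{align*}
\log\rho_C(z,z')\le\rho_C(z,z')-1
&=\tfrac12\E\big[(g_z(U')-g_z(U''))(g_{z'}(U')-g_{z'}(U''))\big]\\
&\le s_C^2\big(\alpha(x,z)\alpha(x,z')+Khe^{Kt}\big).
\end{align*}
On the other hand, \eqref{eq:logg} gives $\log\rho_C(z,z')\le K(1+t)$, and $|\alpha(x,z)\alpha(x,z')|\le K(1+t^2)$. These two estimates together prove \eqref{eq:local}.

The function $1\{x\in C\}r_C(z)$ is admissible. By the exponential moment bound in Lemma \ref{lem:rd}, its expectation at $(X,Z^\star)$ is at most $KhP_X(C)$. Write $\alpha_i=\alpha(X_i,z_i)$ and $\alpha_i'=\alpha(X_i,z_i')$. Combining \eqref{eq:logrho}, \eqref{eq:local} and Lemma \ref{lem:emp}, we get
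\[
\frac1k\sum_{i:\,X_i\in C}\alpha_i\alpha_i'\ge-KhP_X(C)-o_P(1)\quad\text{uniformly over }\bz,\bz'\in\Lambda_k .
\]
Multiply by $\inf_C\sigma^2\in[0,\bar\sigma^2]$ and sum over the cells. Two errors remain: the variation of $\sigma^2$ within a cell, and the coordinates with $|U_i|>n$. Bound both by using $|\alpha_i\alpha_i'|\le(\alpha_i^2+\alpha_i'^2)/2$ and Lemma \ref{lem:emp}. Uniformly over $\bz,\bz'\in\Lambda_k$, this gives
\[
\Sigma_k(\bX,\bz,\bz')\ge-Kh-h\,\E[\alpha(X,Z^\star)^2]-\bar\sigma^2\E\big[\alpha(X,Z^\star)^21\{|U|>n\}\big]-o_P(1).
\]
Choosing first $n$ large and then $h$ small completes the proof.

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

Write $L=L_k$ and $\eta=\sqrt{(\log L)/k}$. Then $\eta\to0$, and each of $\sqrt k$, $\log k$ and $\log L$ is $o(k\eta)$. In particular, $J_k+B_k=o_P(k\eta)$. We show that $\log M\le kR-ak\eta$ allows a vanishing failure probability if $0<a<\sqrt{2\nu}$, and forces a vanishing success probability if $a>\sqrt{2\nu}$.

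\subsection{Achievability}

Choose $a<a_0<a_1<\sqrt{2\nu}$. We tilt the test channel by two bounded functions. In this paragraph, $\alpha$ and $\imath$ are evaluated at $(X,Z^\star)$. Truncate $\imath$, center it given $X$, and rescale. Since $\omega^2>0$, this produces a bounded $\psi(x,z)$ with
\[
\int\psi(x,z)\mu_u(\mathrm dz)=0,\qquad\E[\psi\,\imath]=-a_1 .
\]
Next, pick $t$ with $a_1/\nu<t<\sqrt{2/\nu}$. Let $\chi(x,w,z)=t\,\tilde\alpha(x,z)\tilde w(x,w)$, where $\tilde\alpha$ and $\tilde w$ are $\alpha$ and $W$, truncated and then centered given $X$. As the truncation level grows, $\chi\to t\alpha W$ in mean square. So we can fix the level such that
\[
\E[\chi^2]<2,\qquad a_2\triangleq\E[\chi\,\alpha W]>a_1 .
\]

For large $k$, define the probability kernels
\[
P_1(\mathrm dz|x)=(1+\eta\psi)\,\mu_u(\mathrm dz),\qquad
P_2(\mathrm dz|x,w)=(1+\eta\psi+\eta\chi)\,\mu_u(\mathrm dz).
\]
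Averaging $P_2$ over $W$ given $X$ yields $P_1$. When $Z$ is drawn from $P_2(\cdot|X,W)$, direct expansion gives the following means and variances:
\[
\begin{array}{lll}
\text{variable}&\text{mean}&\text{variance}\\ \hline
\imath(U;Z)&R-a_1\eta&O(1)\\
\log(\mathrm dP_1/\mathrm d\mu)&R-a_1\eta+O(\eta^2)&O(1)\\
\alpha(X,Z)W&a_2\eta&O(1)\\
\log(\mathrm dP_2/\mathrm dP_1)&\tfrac12\eta^2\E[\chi^2]+O(\eta^3)&O(\eta^2).
\end{array}
\]
Fix $\theta$ with $\E[\chi^2]/2<\theta<1$. Let $\mathcal W(\bx)$ be the set of $\bz$ with $\log(\mathrm dP_1^k/\mathrm d\mu^k)\le kR-a_0k\eta$. Let $\mathcal A(\bX,\bW)$ be the set of successful $\bz\in\mathcal W(\bX)$ with $\mathrm dP_2^k/\mathrm dP_1^k\le L^\theta$.

Under $P_2^k$, the right side of \eqref{eq:identity} equals $-(a_2-a_1)k\eta+o_P(k\eta)$. By the table and Chebyshev's inequality, both $P_1^k(\mathcal W|\bX)$ and $P_2^k(\mathcal A|\bX,\bW)$ therefore tend to one in probability.

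On the set $E=\{\bx:P_1^k(\mathcal W|\bx)\ge1/2\}$, let $\kappa(\cdot|\bx)$ be $P_1^k(\cdot|\bx)$ conditioned on $\mathcal W(\bx)$. Apply Lemma \ref{lem:sample} with $N=2e^{kR-a_0k\eta}$ and $\gamma=k$. For large $k$, the resulting code has $\log M\le kR-ak\eta$. With probability tending to one,
\[
\kappa(\mathcal A|\bX)\ge P_1^k(\mathcal A|\bX)\ge L^{-\theta}P_2^k(\mathcal A|\bX,\bW)\ge L^{-\theta}/2 .
\]
On that event, all $L$ candidates fail with conditional probability at most $\exp(-L^{1-\theta}/2)$, which tends to zero.

\subsection{Converse}

Let $a>\sqrt{2\nu}$ and $\log M\le kR-ak\eta$. Fix $z_0\in\Sh$, and replace by $z_0$ every codeword entry $z_i$ with $|z_i-z_0|>2\eta^{-1/2}$. This does not increase $(S_i-z_i)^2$ if $|S_i-z_0|\le\eta^{-1/2}$. So the total distortion of any codeword increases by at most
\[
\Delta_k=\sum_i(S_i-z_0)^21\{|S_i-z_0|>\eta^{-1/2}\}.
\]
Since $\E[S^4]<\infty$, we have $\E[\Delta_k]=o(k\eta)$. From now on, $\bz_l$ denotes the modified candidates.

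Fix $0<\tau<1$, and let $\mathcal L$ be the set of $l$ with $\Sigma_k(\bX,\bz_l,\bz_l)\le\nu+\tau$. This set depends only on $\bX$. Apply Lemmas \ref{lem:close} and \ref{lem:emp}, \eqref{eq:identity} and \eqref{eq:upper} to the modified codebook. Outside an event of vanishing probability, success of the original code implies
\begin{equation}\label{eq:need}
\max_{l\in\mathcal L}T_k(\bz_l)\ge ak\eta-o_P(k\eta).
\end{equation}

Put $t=\eta\sqrt{2/\nu}$ and $y_{li}=t\,\alpha(X_i,z_{li})W_i$. Every real $y$ satisfies $e^{\min\{y,\tau\}}\le1+y+e^\tau y^2/2$. Hence, for $l\in\mathcal L$,
\[
\E\Big[\exp\sum_i\min\{y_{li},\tau\}\,\Big|\,\bX\Big]\le\exp\Big(\tfrac12e^\tau t^2k(\nu+\tau)\Big)=L^{e^\tau(1+\tau/\nu)} .
\]
By Markov's inequality and a union bound, with probability at least $1-L^{-\tau}$,
\begin{equation}\label{eq:bulk}
\max_{l\in\mathcal L}\sum_i\min\{y_{li},\tau\}\le\big(1+\tau+e^\tau(1+\tau/\nu)\big)\log L=(2+O(\tau))k\eta^2 .
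\end{equation}

It remains to control the excess over $\tau$. The modified entries satisfy $|\alpha(X_i,z_{li})|\le K(\eta^{-1/2}+|m(U_i)|)$. So, for all $l$ simultaneously,
\begin{equation}\label{eq:tail}
\sum_i(y_{li}-\tau)^+\le\sum_i\big(K\eta^{1/2}|W_i|-\tfrac\tau2\big)^++\sum_i\big(K\eta|m(U_i)W_i|-\tfrac\tau2\big)^+ .
\end{equation}
For $y\ge0$ and $j\ge1$, we have $(y-\tau/2)^+\le(2/\tau)^{j-1}y^j1\{y>\tau/2\}$. Use $j=4$ in the first sum and $j=2$ in the second. Since $\E[W^4]$ and $\E[m(U)^2W^2]$ are finite, dominated convergence shows that the right side of \eqref{eq:tail} has expectation $o(k\eta^2)$.

Adding \eqref{eq:bulk} and \eqref{eq:tail} and dividing by $t$, we find that with probability tending to one,
\[
\max_{l\in\mathcal L}T_k(\bz_l)\le\big(\sqrt{2\nu}+O(\tau)\big)k\eta+o_P(k\eta).
\]
For small $\tau$, this is incompatible with \eqref{eq:need}. Hence the success probability tends to zero.

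\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}

Achievability is the case $L=1$ of Theorem \ref{thm:fixed}, with the answer ignored. For the converse, let $\log M\le kR+a\sqrt k$. Let $\mathcal C_k$ consist of the at most $ML$ words $\mathsf g(j,l)$, and let the candidates be $\bz_l=\mathsf g(\mathsf f(\bX),l)$. Take $\delta_k$ from Lemma \ref{lem:close} with $\Delta_k=0$. We show that the candidates in $\Lambda_k$ almost coincide.

Define
\[
H(z,z')=\tfrac12\E\Big[\big(e^{\imath(U;z)/2}-e^{\imath(U;z')/2}\big)^2\Big].
\]
By \eqref{eq:csiszar}, $\E[e^{(\imath(U;z)+\imath(U;z'))/2}]\le1-H(z,z')\le e^{-H(z,z')}$. There are at most $ML^2$ pairs $(\bz,\bz')$ of the form $(\mathsf g(j,l),\mathsf g(j,l'))$. By Markov's inequality, with probability at least $1-1/k$ all of them satisfy
\[
\tfrac12\imath(\bU;\bz)+\tfrac12\imath(\bU;\bz')+\sum_iH(z_i,z_i')\le\log(kML^2).
\]
In view of \eqref{eq:lower}, $\sum_iH(z_i,z_i')=o_P(k)$ uniformly over pairs of candidates in $\Lambda_k$.

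The function $H$ is lower semicontinuous by Fatou's lemma. It is positive for $z\ne z'$, because $\imath(u;z)-\imath(u;z')$ is then a nonconstant affine function of $u$. So $H$ is bounded below by a positive constant on the compact set $\{(z,z')\in\Sh^2:|z|,|z'|\le n,\ |z-z'|\ge1/n\}$. Consequently, for all $z,z'\in\Sh$,
\[
(z-z')^2\le n^{-2}+K_nH(z,z')+8(z^2-n^2/2)^++8(z'^2-n^2/2)^+ .
\]
Average over the coordinates, apply Lemma \ref{lem:emp} to the last two terms, and let $n\to\infty$. This gives $\|\bz-\bz'\|^2=o_P(k)$ uniformly over pairs of candidates in $\Lambda_k$. For such pairs,
\[
\Sigma_k(\bX,\bz,\bz')=\frac{\Sigma_k(\bX,\bz,\bz)+\Sigma_k(\bX,\bz',\bz')}{2}-\frac{2\lambda^2}{k}\sum_i\sigma^2(X_i)(z_i-z_i')^2=\nu+o_P(1).
\]

Every entry of the limiting matrix in Lemma \ref{lem:clt} is now $\nu$, so $Y_1=\dots=Y_L$. Thus \eqref{eq:compare} holds for these candidates with $F_1$ in place of $F_L$. The last step of the converse in Section \ref{sec:proof} applies unchanged, apart from an additive $\log L$ in \eqref{eq:upper}. It bounds the success probability by $1-\Psi_1(a)+o(1)$, which is less than $1-\epsilon$ for large $k$ whenever $a<\sqrt{\Vt}\,Q^{-1}(\epsilon)$.

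\end{document}
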